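# Selfish Policy Gradient Play over Time-Varying Networks Attains the Exact Nash Bargaining Solution in General-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract—** We show that a suitable class of networked policies makes the potential game assumption unnecessary. Each agent's parameter is a proposal for the joint policy. The agents execute the average proposal with a probability that decreases with their disagreement, and otherwise receive a fallback outcome. The class does not depend on the rewards or the transitions. Each agent ascends only its own value, using sampled rewards and beliefs exchanged over a time-varying network. For arbitrary state and action spaces and smooth nonconvex policies, we prove that the Nash gap of the parameter game vanishes, and we bound the number of episodes needed for $\epsilon$-stationarity by $O(\epsilon^{-4})$. In finite games, tightening the coupling makes the payoffs of the last iterate converge exactly to the Nash bargaining solution. For a fixed number of agents, any given accuracy is reached in polynomially many episodes. Convergence is almost sure from every initialization when the fallback is uniformly worse than playing. It holds with high probability from any stationary status quo when disagreement has an arbitrarily small cost. No fixed smooth policy class attains the solution exactly at a stationary point in all games.

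## I. Introduction

Agents in a networked learning system can condition their behavior on the parameters that they receive from one another. Aydın and Eksin [1] study policy gradient play with such *networked policies* over time-varying graphs. Assuming that the parameterized game has a potential, they prove convergence in probability to stationarity, later strengthened to almost sure convergence [2]. In their experiments, networked policies earn more than independent ones. These results leave open whether networked policies can work without a potential, whether they reach equilibria rather than stationary points, and how large their advantage can be.

In this study, we answer these questions with one policy class. Every agent proposes a joint policy, and the probability that the average proposal is executed is a Gaussian function of the spread of the proposals. An agent pulls the average toward its own preference, and is held back in proportion to what it would lose in a disagreement. These forces balance exactly at the stationary points of Nash's product of surpluses [3].

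Our contributions are three-fold.

*i)* For arbitrary state and action spaces, we characterize the Nash equilibria of the parameter game at which all surpluses are bounded below (Theorem 1). We prove that stochastic gradient play closes the Nash gap, with a rate (Theorems 2 and 3). The main tool is a function whose gradient matches the agents' logarithmic gradients up to a small *relative* error in any general-sum game (Lemma 3).

*ii)* In finite games, we prove last-iterate convergence to the exact bargaining solution over all joint policies, and a polynomial sample bound (Theorem 4). Every agent gains over any strictly dominated equilibrium of independent play when the cost of disagreement is small (Remark 3).

*iii)* We show that a fixed smooth class cannot be exact at finite parameters (Proposition 1).

Convergence of independent policy gradient is known for Markov potential games [4], [5], where the limit can be inefficient. In general-sum games, even stationary coarse correlated equilibria are PPAD-hard to compute [6]. We obtain a different kind of equilibrium, since agents are bound to execute the policy that their parameters specify, as in [1] and in program equilibrium [7].

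The closest learning models are similarity-based cooperation [8], from which we take the idea of conditioning on a distance between policies, and voluntary commitment [9]. Both prove that cooperative equilibria exist and study their learning experimentally. Efficient outcomes can also be reached by prescribed rules that need not end at an equilibrium [10], or by optimizing a fairness objective directly [11], [12]. Our construction combines Nash's smoothed demand game [13] with the averaging and quadratic penalty of Groves and Ledyard [14]. Stable mechanisms of the latter kind [15] use monetary transfers, whereas ours uses none.

## II. General-Sum Markov Games with a Fallback

Consider $N\ge2$ agents, a measurable state space $\mathcal S$, a joint action space $\mathcal A=\prod_i\mathcal A_i$, a transition kernel, an initial distribution $\rho$, and a discount factor $\gamma\in(0,1)$. The rewards $r_i:\mathcal S\times\mathcal A\to[0,1]$ are arbitrary and private. States and actions are public. Let $H$ be an independent horizon with $\mathbb P(H=k)=(1-\gamma)\gamma^k$ for $k\ge0$. The normalized discounted value of a joint policy $\Pi$ is
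$$V_i^\Pi=\mathbb E^\Pi[r_i(s_H,a_H)].$$

Each episode opens with a public vote. If the vote is not unanimous, the episode is cancelled with probability $c\in[0,1]$ and pays zero. Otherwise the agents follow a fixed status quo policy $\Pi^0$. The *fallback value* of agent $i$ is therefore
$$d_i=(1-c)V_i^{\Pi^0}.$$
For example, $\Pi^0$ may be an equilibrium of independent play, and delaying it by one period corresponds to $c=1-\gamma$.

After a unanimous vote, the agents follow a *base policy* $\Pi_x$, $x\in\mathbb R^m$. The *surplus* of agent $i$ is $g_i(x)=V_i^{\Pi_x}-d_i$. We also fix a regularizer $\psi:\mathbb R^m\to(-\infty,0]$, which may be zero. Throughout, $|\cdot|$ is the Euclidean norm for vectors and the cardinality for sets.

**Assumption 1 (Smooth Base Policies)** *There is $K\ge1$ such that:*

*(i) The log-density $\log\Pi_x(a|s)$ and $\psi(x)$ have derivatives in $x$ of orders one to three, bounded by $K$ in operator norm.*

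*(ii) If each agent $j$ acts on its own vector $x^j$, the law of the joint action is within total variation $K\max_j|x^j-x|$ of $\Pi_x(\cdot|s)$, for all $s$ and $x$.*

Part (ii) holds for product policies with bounded scores, which is the setting of [1]. No concavity is assumed.

## III. Policy Gradient Play with Networked Proposals

Agent $i$ owns a proposal $\theta_i\in\mathbb R^m$. Write $\theta=(\theta_1,\dots,\theta_N)$ and
$$x=\frac1N\sum_i\theta_i,\qquad e=P\theta=(\theta_i-x)_{i\le N},$$
so that $P$ is an orthogonal projection. For a stiffness $\kappa\ge1$ and a weight $\lambda\in[0,1]$, let
$$p(\theta)=\exp\Big(\lambda\psi(x)-\frac\kappa2|e|^2\Big).\tag{1}$$
The networked policy of each agent votes yes independently with probability $p(\theta)^{1/N}$, and follows $\Pi_x$ if the vote passes. The value of agent $i$ is
$$u_i(\theta)=d_i+p(\theta)\,g_i(x).\tag{2}$$

**Definition 1 (Nash Gap)** *The Nash gap is $\operatorname{gap}(\theta)=\max_i\sup_{\theta_i'\in\mathbb R^m}[u_i(\theta_i',\theta_{-i})-u_i(\theta)]$. A profile with zero gap is a Nash equilibrium.*

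**Remark 1** An agent can leave the arrangement, since a distant proposal sends $p$ to zero. Suppose that a deviating agent may also play any policy after a failed vote. If $\Pi^0$ is an $\epsilon_0$-Nash equilibrium of the underlying game, its fallback value is at most $d_i+\epsilon_0$. Its total gain is then at most $\operatorname{gap}(\theta)+\epsilon_0$.

### A. Gradient Estimation

Agent $i$ holds a belief $\hat\theta^i$ about $\theta$, with $\hat\theta^i_i=\theta_i$ and block average $\hat x^i$. It votes and acts on this belief. After a unanimous vote, an episode is run to a common horizon $H$, and agent $i$ computes
$$G_i=\big(r_i(s_H,a_H)-\hat d_i\big)\Big[\frac1N\sum_{k=0}^H\nabla\log\Pi_{\hat x^i}(a_k|s_k)+\frac\lambda N\nabla\psi(\hat x^i)-\kappa(\theta_i-\hat x^i)\Big].\tag{3}$$
Here $\hat d_i\in[0,1]$ is either $d_i$ or an independent unbiased sample of it, obtained from one fallback episode.

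This is the likelihood ratio estimator [16] with the fallback value as baseline. The last two terms in the bracket are the score of the vote. With correct beliefs,
$$\mathbb E[\mathbf 1\{\text{vote passes}\}\,G_i]=\nabla_iu_i(\theta).$$

### B. Communication of Proposals

At iteration $t$, agent $i$ has neighbors $\mathcal N_{i,t}$ in an undirected graph. As in [1], it updates
$$\hat\theta^i_j\leftarrow\sum_{l\in\mathcal N_{i,t}\cup\{i\}}w^i_{jl,t}\,\hat\theta^l_j,\qquad j\ne i.\tag{4}$$

**Assumption 2 (Network)** *The union of any $T_B$ consecutive graphs is connected. The weights in (4) sum to one and are at least $h\in(0,1/2]$. Initial beliefs are correct.*

Set $T_0=(N-1)T_B$, $\beta=(1-h^{T_0})^{1/T_0}$ and $\tau=1/(1-\beta)$.

**Algorithm 1** Policy Gradient Play with Networked Proposals

> **Input:** initial proposals and a deterministic schedule $(\alpha_n,\kappa_n,\lambda_n)_{n\ge0}$. Set $n=0$.
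>
> **For** $t=1,2,\dots$:
> 1. Each agent $i$ votes yes with probability $p(\hat\theta^i)^{1/N}$, using $(\kappa_n,\lambda_n)$.
> 2. If the vote passes, run an episode, set $\theta_i\leftarrow\theta_i+\alpha_nG_i$ for every $i$, and increase $n$ by one. Otherwise apply the fallback.
> 3. Exchange beliefs by (4).

We index the analysis by the number $n$ of completed updates. Thus $\theta_n$ is the joint parameter after $n$ updates, and $\Delta_n=\theta_{n+1}-\theta_n=\alpha_nG_n$. Between updates the beliefs stay in a bounded set, so the next vote passes after an almost surely finite wait. Let $\mathcal F_n$ be the history through the successful vote that leads to $\Delta_n$, and let $\mathbb E_n=\mathbb E[\,\cdot\,|\mathcal F_n]$.

## IV. Convergence of Networked Policy Gradient Play in General-Sum Markov Games

Agents must have something to lose from disagreement.

**Assumption 3 (Positive Surplus)** *For some $\mu\in(0,1)$, one of the following holds.*

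*(a) Whichever vectors $x^1,\dots,x^N$ the agents act on, each agent $i$ obtains a value of at least $d_i+\mu$ after a unanimous vote. The initial proposals are arbitrary.*

*(b) All agents start from a proposal $x_0$ with $g_i(x_0)>0$ for all $i$, and*
$$2\mu\le e^{-2N}\prod_i\big(e^{\lambda_0\psi(x_0)}g_i(x_0)\big).$$

Case (a) holds in every game with rewards at least $\mu$ when $c=1$. Case (b) holds, for small $\mu$, at any base policy that all agents strictly prefer to the fallback.

The letter $C$ denotes a quantity bounded by a fixed polynomial in $N,K,\tau,1/\mu$ and $1/(1-\gamma)$. It may change between lines, and it does not depend on $m$, $\theta$ or the schedule. We fix one such quantity $C_*$, large enough relative to the finitely many constants in the proofs of Theorem 1 and Lemmas 2–5.

Given $H$, the log-likelihood of a trajectory has its first three derivatives bounded by $K(H+1)$. Differentiating under the expectation shows that the first three derivatives of $g_i$ are bounded by $C$.

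Let $\ell(v)=\log v$ for $v\ge\mu$, extended below $\mu$ by its second-order Taylor polynomial. Then $\ell$ is increasing, and $f_i=\ell\circ g_i$ is nonpositive. The gradient of $f_i$, its Hessian, and the Lipschitz constant of its Hessian are bounded by $C$. Define
$$W(x)=\frac1N\sum_if_i(x)+\lambda\psi(x),\qquad b_i=\frac1N\nabla f_i(x),\qquad z_i=b_i+\frac\lambda N\nabla\psi(x)-\kappa e_i.$$
Where all $g_i\ge\mu$, the function $W$ is the regularized logarithm of the geometric mean of the surpluses, and $z_i=\nabla_i\log(u_i-d_i)$. At every $\theta$,
$$\sum_iz_i=\nabla W(x),\qquad Pz=Pb-\kappa e,\qquad \kappa|e|\le|z|+C,\qquad |z|^2\le|Pz|^2+C.\tag{5}$$

**Theorem 1 (Equilibria Are Bargaining Points)** *Suppose Assumption 1 holds and $\kappa\ge C_*$. If $g_i(x)\ge\mu$ for all $i$, then*
$$\operatorname{gap}(\theta)\le\frac{2|z|^2}\kappa,\qquad-\log p(\theta)\le-\lambda\psi(x)+\frac{|z|^2+C}\kappa.\tag{6}$$
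*Such a $\theta$ is a Nash equilibrium if and only if*
$$\nabla W(x)=0\quad\text{and}\quad\theta_i=x+\frac1{N\kappa}\nabla(\log g_i+\lambda\psi)(x)\ \text{ for all }i.\tag{7}$$
*In that case the equilibrium is strict.*

*Proof:* Let agent $i$ add $v\in\mathbb R^m$ to its proposal, and mark the new quantities with primes. Then $x'=x+v/N$ and
$$|e'|^2=|e|^2+2\langle e_i,v\rangle+(1-1/N)|v|^2.$$
If $g_i(x')\le0$, the deviation is strictly harmful. Otherwise use $\log g_i(x')-\log g_i(x)\le(g_i(x')-g_i(x))/g_i(x)$ and the smoothness of $g_i$ and $\psi$ to get
$$\log\frac{u_i'-d_i}{u_i-d_i}\le\langle z_i,v\rangle+C|v|^2-\frac\kappa4|v|^2\le\langle z_i,v\rangle-\frac\kappa8|v|^2\le\frac{2|z_i|^2}\kappa.$$
Since $u_i'-d_i\le1$, the gain is at most $1-e^{-2|z_i|^2/\kappa}\le2|z_i|^2/\kappa$. The second bound in (6) follows from (1) and (5).

If $z=0$, the display shows that every $v\ne0$ is strictly harmful. Conversely, an equilibrium has $z=0$ by the first-order conditions. By (5), $z=0$ is equivalent to (7). ∎

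We next control the effect of stale beliefs. Let $D=\max_i|\hat\theta^i-\theta|$ and
$$S_n=\sum_{k<n}\beta^{n-1-k}|\Delta_k|^2,\qquad\text{so that }S_{n+1}=\beta S_n+|\Delta_n|^2.$$
The following estimate is of a standard type [17].

**Lemma 1 (Belief Errors)** *Under Assumption 2, $D^2\le4\tau S_n$ at every vote held after exactly $n$ updates.*

*Proof:* Fix $j$. An update subtracts the $j$th block of $\Delta_k$ from each error $\hat\theta^i_j-\theta_j$, $i\neq j$. An exchange multiplies the list of these errors by a substochastic matrix.

In each window of $T_B$ exchanges, the set of agents that have received weight from $j$ grows, until it contains everyone. After $T_0$ exchanges each such weight is at least $h^{T_0}$. Hence any $k$ consecutive matrices have a product with row sums at most $(1-h^{T_0})^{\lfloor k/T_0\rfloor}\le2\beta^k$.

At least one exchange follows each update. Minkowski's inequality over the blocks gives $D\le2\sum_{k<n}\beta^{n-1-k}|\Delta_k|$, and the Cauchy–Schwarz inequality finishes the proof. ∎

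Let $\hat g_i=\mathbb E_n[r_i(s_H,a_H)]-d_i$ be the surplus under the current beliefs, and let $\xi=H+1$.

**Lemma 2 (Stochastic Gradients)** *Under Assumption 1,*
$$|\hat g_i-g_i(x)|\le CD,\qquad|G|\le C(\xi+|z|+\kappa D).$$
*If $g_i(x)\ge\mu$, then also $|\mathbb E_nG_i-\hat g_iz_i|\le C\kappa D$.*

*Proof:* Given $H$, the law of the trajectory is within total variation $K\xi D$ of its law under $\Pi_x$. This gives the first bound. The second follows from (3), (5) and $|\hat x^i-x|\le D$.

Let $\hat v_i=\mathbb E_n[(r_i-\hat d_i)\sum_k\nabla\log\Pi_{\hat x^i}(a_k|s_k)]$. The integrand is bounded by $K\xi$, and it changes by at most $K\xi D$ when $\hat x^i$ is replaced by $x$. Under $\Pi_x$ the resulting expectation is $\nabla g_i(x)$, because scores have mean zero. Thus $|\hat v_i-\nabla g_i(x)|\le CD$. Finally,
$$\mathbb E_nG_i-\hat g_iz_i=\frac1N\Big(\hat v_i-\frac{\hat g_i}{g_i}\nabla g_i\Big)+\hat g_i\Big[\frac\lambda N\big(\nabla\psi(\hat x^i)-\nabla\psi(x)\big)+\kappa(\hat x^i-x)\Big],$$
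and each term has norm at most $C\kappa D$. ∎

The game (2) need not have a potential. Its substitute is
$$\Phi(\theta)=W(x)-\frac1{2\kappa}|Pz(\theta)|^2.\tag{8}$$

**Lemma 3 (A Potential up to Relative Error)** *Under Assumption 1, for all $\theta$ and $\Delta$,*
$$|\nabla\Phi-z|\le\frac C\kappa|z|,\tag{9}$$
$$\Phi(\theta+\Delta)\ge\Phi(\theta)+\langle\nabla\Phi,\Delta\rangle-C\kappa|\Delta|^2-\frac C\kappa|z|\min\{|\Delta|,|\Delta|^2\}.\tag{10}$$

*Proof:* By (5), the gradient of $W(x)$ in $\theta_i$ is $\frac1N\sum_jz_j=z_i-(Pz)_i$. Differentiating $Pz=Pb-\kappa P\theta$ in (8) gives
$$\nabla_i\Phi=z_i-\frac1{\kappa N^2}\sum_j\nabla^2f_j(x)\,(Pz)_j,$$
which proves (9).

Write $Pz(\theta+\Delta)=Pz(\theta)+J\Delta+R$, where $J$ is the derivative at $\theta$. The only nonlinear part is $Pb$, whose derivative is bounded and Lipschitz. Hence $|R|\le C\min\{|\Delta|,|\Delta|^2\}$ and $|J\Delta+R|\le C\kappa|\Delta|$. Expanding the square in (8) and using the smoothness of $W$ gives (10). ∎

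The error in (9) vanishes wherever $z$ does. This permits exact convergence at a finite stiffness. Using $(\kappa_n,\lambda_n)$ in all definitions, let
$$Y_n=-\Phi(\theta_n)+\kappa_n\tau S_n=-\frac1N\sum_if_i(x_n)-\lambda_n\psi(x_n)+\frac{|Pz_n|^2}{2\kappa_n}+\kappa_n\tau S_n.\tag{11}$$
The four terms on the right are nonnegative. In particular,
$$|Pz_n|^2\le2\kappa_nY_n,\qquad\kappa_nD^2\le4Y_n.\tag{12}$$
Call the schedule *admissible at $n$* if
$$\kappa_n\ge C_*,\qquad\alpha_n\kappa_n\le1/C_*,\qquad0\le\kappa_{n+1}-\kappa_n\le\alpha_n\kappa_n,\qquad\lambda_{n+1}\le\lambda_n.$$

**Lemma 4 (One-Step Inequality)** *Suppose Assumptions 1–2 hold and the schedule is admissible at $n$. On the event that $g_i(x_n)\ge\mu$ and $\hat g_i\ge\mu$ for all $i$,*
$$Y_{n+1}\le Y_n-\frac\mu4\alpha_n|z_n|^2-\frac12\kappa_nS_n+Z_n+M_n,\tag{13}$$
*where*
$$Z_n=C\kappa_n\alpha_n^2\xi_n^4+C\frac{\kappa_{n+1}-\kappa_n}{\kappa_n^2},\qquad\mathbb E_nM_n=0,\qquad\mathbb E_nM_n^2\le C\kappa_n\alpha_n^2(1+Y_n)|z_n|^2.$$

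*Proof:* Drop the index $n$, write $\kappa'=\kappa_{n+1}\le2\kappa$, and put $q=|z|+\kappa D$. Lemma 2 gives $|\Delta|\le C\alpha(\xi+q)$.

*Parameter update.* For $a,b\ge0$ we have $\min\{a+b,(a+b)^2\}\le2a+4b^2$. Therefore the last two terms in (10) have total magnitude at most
$$C(\kappa^{-1}+\kappa\alpha)\,\alpha q^2+C\kappa\alpha^2\xi^4.\tag{14}$$
Set $M=-\alpha\langle\nabla\Phi,G-\mathbb E_nG\rangle$. Then $\mathbb E_nM^2\le C\alpha^2|z|^2(1+q^2)$, and $1+q^2\le C\kappa(1+Y)$ by (5) and (12). By (9) and Lemma 2,
$$\langle\nabla\Phi,\mathbb E_nG\rangle\ge\Big(\mu-\frac C\kappa\Big)|z|^2-C|z|\kappa D\ge\Big(\frac\mu2-\frac C\kappa\Big)|z|^2-C\kappa^2D^2.$$

*Schedule update.* Lowering $\lambda$ cannot lower $\Phi$, since $\psi\le0$ and $Pz$ does not depend on $\lambda$. Also,
$$\frac{|Pz|^2}{2\kappa}=\frac{|Pb|^2}{2\kappa}-\langle Pb,e\rangle+\frac\kappa2|e|^2.$$
Hence raising $\kappa$ to $\kappa'$ at $\theta_{n+1}$ lowers $\Phi$ by at most
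$$(\kappa'-\kappa)(|e|^2+|\Delta|^2)\le\frac{2\alpha}\kappa|z|^2+C\frac{\kappa'-\kappa}{\kappa^2}+\kappa|\Delta|^2.$$

*Belief term.* Since $\tau\beta=\tau-1$,
$$\kappa'\tau S_{n+1}-\kappa\tau S\le-(1-\alpha\tau)\kappa S+2\kappa\tau|\Delta|^2.$$

The new multiples of $\kappa|\Delta|^2$ are again bounded by (14). Adding the three contributions and using $\alpha\kappa^2D^2\le4\tau(\alpha\kappa)\kappa S$ yields
$$Y_{n+1}-Y_n\le-\Big(\frac\mu2-\frac C\kappa-C\kappa\alpha\Big)\alpha|z|^2-(1-C\kappa\alpha)\kappa S+Z+M.$$
Admissibility gives (13). ∎

For $\delta\in(0,1)$ and $T\le\infty$, call the schedule *$\delta$-small up to $T$* if it is admissible at all $n<T$ and
$$\kappa_0\ge C_*/\delta,\qquad\sup_{n<T}\kappa_n\alpha_n\le\delta/C_*,\qquad\sum_{n<T}\kappa_n\alpha_n^2\le\delta/C_*.\tag{15}$$

**Lemma 5 (The Agreement Persists)** *Suppose Assumptions 1–3 hold. In case 3(a), suppose also that all agents start from a common $x_0$ with $\psi(x_0)=0$. Let the schedule be $\delta$-small up to $T$, and let $\zeta=\inf\{n:Y_n>Y_0+1\}$. For $n<\zeta\wedge T$, all $g_i(x_n)$ and $\hat g_i$ are at least $\mu$, and each vote passes with probability at least $1/C$. Moreover,*
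$$\mathbb E\sum_{n<\zeta\wedge T}\alpha_n|z_n|^2\le C,\qquad\mathbb P(\zeta\le T,\ \zeta<\infty)\le\delta/3.\tag{16}$$

*Proof:* Initially $e=0$ and $S_0=0$, so $Y_0\le-W(x_0)+1\le\log(1/\mu)+1$. Let $n<\zeta\wedge T$. In case 3(a) the surplus bounds are assumed. In case 3(b), (11) gives
$$f_i(x_n)\ge-NY_n\ge NW(x_0)-2N\ge\log(2\mu).$$
Thus $g_i(x_n)\ge2\mu$. Lemma 2 and (12) give $\hat g_i\ge2\mu-C\sqrt{Y_n/\kappa_n}\ge\mu$.

For each belief, (5), (11) and (12) imply
$$-\log p(\hat\theta^i)\le-\lambda_n\psi(x_n)+KD+\kappa_n|e_n|^2+\kappa_nD^2\le9Y_n+2.$$
So a vote passes with probability at least $e^{-20}\mu^9$.

Since $\kappa_{n+1}\le2\kappa_n$, telescoping gives $\sum_n(\kappa_{n+1}-\kappa_n)/\kappa_n^2\le2/\kappa_0$. Hence $\mathbb E\sum_{n<T}Z_n\le C\delta/C_*$. Summing (13) up to $\zeta\wedge T$ and taking expectations proves the first part of (16). When $T=\infty$, pass to the limit over finite horizons.

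That bound and (15) give $\mathbb E\sum_{n<\zeta\wedge T}M_n^2\le C\delta/C_*$. By (13), an exit by time $T$ requires that $\sum_{n<T}Z_n$, or a partial sum of the stopped $M_n$, exceed $1/2$. Markov's and Doob's inequalities bound this probability by $C\delta/C_*\le\delta/3$. ∎

We use the Robbins–Siegmund theorem [18] in the following form. If nonnegative adapted variables satisfy $\mathbb E_nY_{n+1}\le Y_n-A_n+B_n$ with $\sum_nB_n<\infty$, then almost surely $Y_n$ converges and $\sum_nA_n<\infty$.

**Lemma 6 (Summability)** *Suppose Assumptions 1–3 hold and $\sum_n\kappa_n\alpha_n^2<\infty$. Let $\mathcal E$ be the event that $g_i(x_n)\ge\mu$ for all $i$ and $n$, that $Y_n$ converges, and that*
$$\sum_n\alpha_n|z_n|^2<\infty,\qquad\sum_n\kappa_nS_n<\infty.$$
*In case 3(a), $\mathbb P(\mathcal E)=1$ if the schedule is admissible for all large $n$. In case 3(b), $\mathbb P(\mathcal E)\ge1-\delta$ if it is $\delta$-small up to $\infty$.*

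*Proof:* The telescoping bound above shows that $\sum_n\mathbb E_nZ_n<\infty$. In case 3(a), apply the Robbins–Siegmund theorem to (13) from an index after which the schedule is admissible. In case 3(b), apply it to $Y_{n\wedge\zeta}$ and use Lemma 5. ∎

**Theorem 2 (Convergence of the Nash Gap)** *Suppose Assumptions 1–3 hold. Fix $\kappa\ge C_*$ and $\lambda$, and let $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$. In case 3(a), almost surely and from every initialization,*
$$\operatorname{gap}(\theta_n)\to0,\qquad\nabla W(x_n)\to0,\qquad\nabla_iu_i(\theta_n)\to0\ \text{ for all }i,$$
*and every accumulation point of $\theta_n$ is a strict Nash equilibrium satisfying (7). In case 3(b), the same holds with probability at least $1-\delta$ if the schedule is $\delta$-small up to $\infty$.*

*Proof:* By Theorem 1, (5) and $\nabla_iu_i=pg_iz_i$, it suffices to show that $z_n\to0$ almost surely on $\mathcal E$.

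On $\mathcal E$, Lemma 2 and (12) give $\mathbb E_n|G_n|^2\le A^2$ for a finite random $A$. The martingale $\sum_n\alpha_n(G_n-\mathbb E_nG_n)$ has summable conditional variances on $\mathcal E$, so it converges there. Consequently, uniformly in $k\ge n$,
$$|\theta_k-\theta_n|\le A\sum_{j=n}^{k-1}\alpha_j+o(1)\qquad(n\to\infty).$$

Suppose $|z_n|\ge2a>0$ infinitely often. Since $z$ is Lipschitz, there is $\eta>0$ such that, for all large such $n$, we have $|z_k|\ge a$ whenever $k\ge n$ and $\sum_{j=n}^{k-1}\alpha_j<\eta$. As $\sum_j\alpha_j=\infty$, this gives $\sum_{k\ge n}\alpha_k|z_k|^2\ge\eta a^2$ for arbitrarily large $n$. This contradicts summability. ∎

**Theorem 3 (Number of Episodes)** *Suppose Assumptions 1–3 hold, with the initialization of Lemma 5. Fix $\epsilon,\delta\in(0,1)$, $\kappa\ge C_*/\delta$ and $\lambda$. There are $T\le C\kappa\delta^{-3}\epsilon^{-4}$ and a constant step size such that, with probability at least $1-\delta$:*

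*(i) the first $T$ updates take at most $C\kappa\delta^{-4}\epsilon^{-4}$ iterations;*

*(ii) at an independent uniform index $n^*<T$, we have $|z_{n^*}|\le\epsilon$ and $g_i(x_{n^*})\ge\mu$ for all $i$.*

*Proof:* Take $\alpha=\sqrt{\delta/(C_*\kappa T)}$, which satisfies (15) once $T\ge C_*\kappa/\delta$. By (16) and Markov's inequality,
$$\mathbb P(|z_{n^*}|>\epsilon,\ n^*<\zeta)\le\frac C{\alpha T\epsilon^2}\le\frac\delta3$$
for a $T$ of the stated size. By Lemma 5, the first $\zeta\wedge T$ updates take at most $CT$ iterations in expectation. They therefore take at most $3CT/\delta$ iterations, except with probability $\delta/3$. Finally, $\mathbb P(\zeta\le T)\le\delta/3$. ∎

## V. Exact Bargaining in Finite Games

Let $\mathcal S$ and $\mathcal A$ be finite, let the rewards lie in $[r_0,1]$ with $0<r_0<1$, and let $\rho_{\min}=\min_s\rho(s)>0$. Let $\Pi^0$ be any stationary policy, and let $c>0$.

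**Definition 2 (Nash Bargaining Solution [3])** *Let $\mathcal Y$ be the convex hull of $0$ and the vectors $(V_i^\Pi-d_i)_i$, over all joint policies $\Pi$, including correlated and history-dependent ones. The bargaining solution is $u^*=d+y^*$, where $y^*$ maximizes $\frac1N\sum_i\log y_i$ over the positive vectors in $\mathcal Y$.*

The set $\mathcal Y$ is a polytope, because the occupancy measures form one. It contains the positive vector $(cV_i^{\Pi^0})_i$. Hence $y^*$ is unique, $u^*$ is Pareto optimal, and first-order optimality gives
$$\frac1N\sum_i\frac{y_i}{y_i^*}\le1\qquad\text{for all }y\in\mathcal Y.\tag{17}$$

We take $m=|\mathcal S||\mathcal A|$ and
$$\Pi_x(a|s)\propto e^{x_{s,a}},\qquad\psi(x)=\frac1m\sum_{s,a}\log\big(|\mathcal A|\,\Pi_x(a|s)\big)\le0.$$
At each step, all agents apply inverse transform sampling to one shared uniform variable, and each plays its own component of the result. Shared seeds are already used for the horizons in [1]. The samples for $x^j$ and $x$ differ with probability at most $|\mathcal A||x^j-x|$, so Assumption 1 holds with $K=O(N|\mathcal A|)$.

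If $c=1$, Assumption 3(a) holds with $\mu=r_0$, and $\psi(0)=0$.

If $c<1$, let $\eta=cr_0(1-\gamma)/2$. We say that the agents *start from the status quo* if they all propose logits $x_0$ of $(1-\eta)\Pi^0+\eta/|\mathcal A|$. Mixing changes each value by at most $\eta/(1-\gamma)$. Thus $g_i(x_0)\ge cr_0/2$ and $e^{\lambda_0\psi(x_0)}\ge\eta$, so Assumption 3(b) holds with
$$\mu=\frac12\Big(\frac{\eta\,c\,r_0}{2e^2}\Big)^N.\tag{18}$$

The next lemma adapts the log-barrier argument of [19] to the Nash product.

**Lemma 7 (Stationarity Implies Global Optimality)** *Suppose $\lambda>0$, all $g_i(x)\ge\mu$, and $|\nabla W(x)|\le\lambda/(2m)$. Then, for every $y\in\mathcal Y$,*
$$\frac1N\sum_i\frac{y_i}{g_i(x)}\le1+\frac\lambda{(1-\gamma)\rho_{\min}},\qquad-\lambda\psi(x)\le\lambda\log\frac{4|\mathcal S|}{\lambda\mu(1-\gamma)}.\tag{19}$$

*Proof:* Let $\operatorname{Adv}$ be the usual discounted advantage function of $\Pi_x$ for the reward $\frac1N\sum_ir_i/g_i(x)$, with the weights held fixed. Then $|\operatorname{Adv}|\le1/(\mu(1-\gamma))$. Let $\nu(s)=\mathbb P(s_H=s)\ge(1-\gamma)\rho_{\min}$. The policy gradient formula gives
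$$\frac{\partial W}{\partial x_{s,a}}=\nu(s)\Pi_x(a|s)\operatorname{Adv}(s,a)+\frac\lambda m-\frac\lambda{|\mathcal S|}\Pi_x(a|s).$$
The upper bound on this derivative implies $\nu(s)\operatorname{Adv}(s,a)\le\lambda$. For any joint policy $\Pi$, the performance difference identity then yields
$$\frac1N\sum_i\frac{V_i^\Pi-V_i^{\Pi_x}}{g_i(x)}=\mathbb E^\Pi[\operatorname{Adv}(s_H,a_H)]\le\frac\lambda{(1-\gamma)\rho_{\min}}.$$
This is the first claim for $y=V^\Pi-d$. It also holds at $y=0$, hence on $\mathcal Y$.

The lower bound on the derivative implies $\lambda/(2m)\le2\Pi_x(a|s)/(\mu(1-\gamma))$. So $|\mathcal A|\Pi_x(a|s)\ge\lambda\mu(1-\gamma)/(4|\mathcal S|)$, which gives the second claim. ∎

**Theorem 4 (Convergence to the Bargaining Solution)** *Consider any finite game as above, under Assumption 2. In (i) and (ii), use the schedule*
$$\alpha_n=(n+n_0)^{-3/4},\qquad\kappa_n=(n+n_0)^{1/4},\qquad\lambda_n=(n+n_0)^{-1/8},$$
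*and evaluate $u$, $p$ and the gap with $(\kappa_n,\lambda_n)$.*

*(i) If $c=1$, then for every $n_0\ge1$ and every initialization, almost surely*
$$u(\theta_n)\to u^*,\qquad p(\theta_n)\to1,\qquad\operatorname{gap}(\theta_n)\to0.$$

*(ii) If $0<c<1$ and the agents start from the status quo, the same holds with probability at least $1-\delta$ for all sufficiently large $n_0$.*

*(iii) Start from $\theta=0$ if $c=1$, and from the status quo otherwise. For $\epsilon,\delta\in(0,1)$, a constant schedule yields, with probability at least $1-\delta$, a uniformly chosen iterate with $|u-u^*|\le\epsilon$ and gap at most $\epsilon$. The number of episodes is polynomial in*
$$N,\ |\mathcal S|,\ |\mathcal A|,\ \tau,\ \frac1\mu,\ \frac1{1-\gamma},\ \frac1{\rho_{\min}},\ \frac1\epsilon,\ \frac1\delta.$$

*Proof:* The schedule has $\sum_n\kappa_n\alpha_n^2<\infty$ and is admissible for all large $n$. It is $\delta$-small up to $\infty$ when $n_0$ is large. For (i) and (ii) we may therefore work on the event $\mathcal E$ of Lemma 6.

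Let $W^*=\frac1N\sum_i\log y_i^*$. Then
$$Y_n+W^*=\Big(W^*-\frac1N\sum_i\log g_i(x_n)\Big)-\lambda_n\psi(x_n)+\frac{|Pz_n|^2}{2\kappa_n}+\kappa_n\tau S_n.\tag{20}$$
All four terms are nonnegative, since $g(x_n)\in\mathcal Y$.

We have $\sum_n\alpha_n\lambda_n^2=\infty$ and $\sum_n\alpha_n|z_n|^2<\infty$. Hence $|z_n|/\lambda_n\to0$ along a subsequence. Since $|\nabla W|\le\sqrt N|z|$, Lemma 7 eventually applies along it. Taking $y=y^*$ in (19) and using $\log v\le v-1$ shows that the first term of (20) tends to zero along the subsequence. The second does so by (19), the third because $z_n\to0$ there, and the fourth by summability.

As $Y_n$ converges, its limit is $-W^*$. Each term of (20) therefore tends to zero along the whole sequence. Compactness of $\mathcal Y$ and uniqueness of $y^*$ give $g(x_n)\to y^*$. By (5), $|z_n|^2/\kappa_n\to0$. Now (6) gives $p(\theta_n)\to1$ and $\operatorname{gap}(\theta_n)\to0$, and (2) gives $u(\theta_n)\to u^*$.

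For (iii), put $a=\epsilon^2/(8N)$. Choose an inverse polynomial $\lambda$ so that both error terms in (19) are at most $a$. Choose a polynomial $\kappa\ge\max\{C_*/\delta,\,2/\epsilon\}$ with $(1+C)/\kappa\le a$ in (6). Apply Theorem 3 with accuracy $\lambda/(2m\sqrt N)$.

At the selected iterate, the gap is at most $\epsilon$ and $p\ge e^{-2a}$. The surplus vector $y=u-d=pg$ lies in $\mathcal Y$, and (19) gives
$$\frac1N\sum_i\frac{y_i^*}{y_i}\le(1+a)e^{2a}\le1+8a.$$
Adding (17) and subtracting $2$, we obtain
$$\sum_i\frac{(y_i-y_i^*)^2}{y_iy_i^*}\le8Na=\epsilon^2.$$
Since $y_iy_i^*\le1$, this proves $|u-u^*|\le\epsilon$. ∎

**Remark 2** The bound in (iii) involves the number of joint actions and the network constant $\tau$, both of which can be exponential in $N$. For $c<1$, (18) makes it polynomial in $1/c$ and $1/r_0$ for each fixed $N$.

**Remark 3** Suppose $\Pi^0$ is an equilibrium of independent play, and some joint policy improves on it by $\sigma>0$ for every agent. Then (17) gives $y_i^*\ge\sigma/N$, so
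$$u_i^*\ge V_i^{\Pi^0}+\sigma/N-c.$$
For $c<\sigma/N$, every agent strictly gains from networked policies. By Remark 1, no agent gains in the limit by leaving the arrangement and playing any other policy.

Theorem 4 reaches $u^*$ only in the limit. We conclude by showing that a limit cannot be avoided in general, whatever smooth policy class is used.

Take one state, two agents and $c=1$. Agent 1 has two actions, with reward vectors $(1,b)$ and $(a,1)$, where $a,b\in(0,1/3)$. Agent 2 has one action. Any reward-independent networked class on a Euclidean parameter space determines two functions. One is the probability $p(\theta)$ that the episode is played. The other is the probability $w(\theta)$ that it is played and the first action is taken at time $H$.

**Proposition 1 (No Fixed Smooth Class Is Exact)** *If $p$ and $w$ are $C^\infty$, then for almost every $(a,b)\in(0,1/3)^2$, no stationary point of gradient play has payoffs $u^*$. If $\nabla p$ is $L$-Lipschitz, every stationary point satisfies $1-p\ge2|\nabla w|^2/(9L)$.*

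*Proof:* The payoffs are $u_1=ap+(1-a)w$ and $u_2=p-(1-b)w$. They determine $(p,w)$, and they equal $u^*$ exactly when
$$p=1,\qquad w=w^*(a,b):=\frac1{2(1-b)}-\frac a{2(1-a)}.$$
At a stationary point,
$$\nabla_1w=-\frac a{1-a}\nabla_1p,\qquad\nabla_2w=\frac1{1-b}\nabla_2p,$$
so $|\nabla w|\le\frac32|\nabla p|$.

If $p=1$, then $p$ is at its maximum, and hence $\nabla w=0$. By Sard's theorem [20], the critical values of the smooth real function $w$ form a null set. Since $\partial w^*/\partial b\ne0$, the pairs $(a,b)$ for which $w^*$ is a critical value also form a null set.

Finally, a gradient step of size $1/L$ raises $p$ by at least $|\nabla p|^2/(2L)$, which cannot exceed $1-p$. This gives the second claim. ∎

## VI. Conclusion

We constructed a reward-independent class of networked policies under which selfish policy gradient play closes the Nash gap in general-sum Markov games over time-varying networks. In finite games, the payoffs converge to the exact Nash bargaining solution as the coupling tightens. The results require a fallback that agents wish to avoid, truthful exchange of parameters, and commitment to the policies that those parameters specify. Two questions remain open: whether commitment can be replaced by statistical tests on observed actions, and whether convergence from every initialization is possible when disagreement is almost costless.
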